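\documentclass[12pt]{amsart}

\usepackage{amsfonts,amssymb}

\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}[lem]{Corollary}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{defin}[lem]{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ind}{\mathrm{Ind}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\GST}{\mathrm{GST}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Higher-order independence in symmetric games]{How much independence
can coexist with influence in a symmetric $n$-player game?}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In the symmetric games of Steel and Taylor, each of $n$ players tosses a
fair coin (a `cause'), and the probability of a player's outcome (an
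`effect') is determined by how many coins match their own. It is known
that every cause can influence every effect while the effects remain
pairwise independent. We ask how far beyond pairs this can go. For every
odd $n\geq 3$ we show that there is such a game in which any $n-1$ of the
effects are mutually independent, even after conditioning on any one
cause. For $n=3$ the proof produces the tequila game of Sober and Steel.
For every large $n$, odd or even, we construct a game with influence in
which any $\lfloor n/2-\sqrt n\rfloor$ effects are independent. In the
other direction, influence rules out the independence of all $n$ effects
if the probabilities are monotone in the number of matches, or if
$n\leq 6$.
\end{abstract}

\keywords{$k$-wise independence, causality, B\'ezout's Theorem, Bernstein
basis, sign changes}

\maketitle

\section{Introduction}

Events that have causes in common are usually expected to be
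statistically dependent. When no correlation is found between pairs of
such events, it is natural to look for the dependence among triples, or
among groups of some other modest size. This paper shows that such a
search can fail, even in a system where all the causes are shared and all
are treated alike.

The precise model is given in Section~\ref{sec:setup}. Informally, each
of $n$ players picks one of two actions at random, and these actions are
the `causes'. The `effect' for a player is an event that occurs with
probability $p_s$, where $s$ counts the players (including that one) who
picked the same action. The game has `influence' if, for every cause and
every effect, there are circumstances in which changing that cause alone
changes the probability of that effect.

The first example is due to Sober and Steel~\cite{SS}. Three people each
show a fist or an open hand, and someone whose gesture is made by $s$
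people drinks a tequila with probability $1/s$. This game has influence,
yet any two of the drinking events are independent, and they stay
independent when one of the hands is revealed. Steel and Taylor~\cite{ST}
extended the game to $n$ players, calling it the `generalized symmetric
tequila' (GST) problem. They proved that the space $\GST_n$ of vectors
$(p_1,\ldots,p_n)$ with influence and pairwise independence is non-empty
for $n\geq3$, disconnected for $n=3,4$ and connected for $n\geq 8$.
Molitor~\cite{Mo} then proved that it is connected for $n=5,6,7$.

These results concern two effects at a time. Here we study the largest
number $\kappa(n)$ for which some $n$-player game has influence while any
$\kappa(n)$ of its effects are mutually independent. The work just
described gives $\kappa(n)\geq2$, and we know of no earlier bound beyond
this.

We find that $\kappa(n)$ grows linearly. Our two main results
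(Theorems~\ref{thm:odd} and~\ref{thm:all}) are that
\begin{align*}
\kappa(n)&\geq n-1 &&\text{for every odd } n\geq 3,\\
\kappa(n)&\geq \lfloor n/2-\sqrt n\rfloor &&\text{for every sufficiently large } n.
\end{align*}
Thus, with an odd number of players, an observer who misses just one of
the outcomes may see no trace of the common causes. The proof also gives
a reason for the existence of the tequila game. The equations for
independence have an obvious solution, based on parity, which lacks
influence. Their real solutions occur in pairs, and for $n=3$ the tequila
game is the partner of the parity solution.

We then ask whether all $n$ effects can be independent. This is
impossible for any non-constant monotone sequence $p_1,\ldots,p_n$
(Theorem~\ref{thm:monotone}), and for any non-constant sequence when
$n\leq6$ (Proposition~\ref{prop:small}). It follows that $\kappa(n)=n-1$
for $n=3,4,5$. We do not determine the exact value for larger $n$: a gap
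of one remains when $n$ is odd, and a factor of about two when $n$ is
large and even.

The proofs draw on B\'ezout's Theorem, a Newton-type iteration, an
estimate for polynomials with a zero of high order, and Descartes' Rule
of Signs.

\section{Formal Setup}\label{sec:setup}

Throughout, $n\geq3$ and $N=n-1$. The {\em causes} $C_1,\ldots,C_n$ and
the {\em effects} $E_1,\ldots,E_n$ are random variables with values in
$\{0,1\}$. We write
$$K_i=\#\{j: C_j=C_i\}\in\{1,\ldots,n\}.$$
A {\em rule} is a vector $\bp=(p_1,\ldots,p_n)\in[0,1]^n$. The GST model
of~\cite{ST} with rule $\bp$ is specified by two conditions.

\begin{itemize}
\item[{\bf (G1)}] The vector of causes is uniformly distributed on
$\{0,1\}^n$.
\item[{\bf (G2)}] Given this vector, the effects are independent, and
$E_i=1$ with probability $p_{K_i}$.
\end{itemize}

\subsection{Influence and $k$-wise independence}

\begin{defin}[\cite{SS,ST}]
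A rule has \emph{influence} if, for all $i$ and $j$ (possibly equal),
there are two assignments of states to the causes that differ only at
$C_j$ and give different conditional probabilities to $E_i=1$.
\end{defin}

\begin{defin}
The effects are \emph{$k$-wise independent} if every $k$ of them are
mutually independent.
\end{defin}

Let $\Inf_n$ be the set of rules with influence. For $2\leq k\leq n$, let
$\Ind_n^k$ be the set of rules with $k$-wise independent effects, and put
$$\GST_n^k:=\Ind_n^k\cap\Inf_n.$$
This gives a chain of spaces
$$\GST_n=\GST_n^2\supseteq\GST_n^3\supseteq\cdots\supseteq\GST_n^n,$$
and $\kappa(n)$ is the largest $k$ for which $\GST_n^k$ is non-empty.

\section{The GST model: equations for higher-order independence}
\label{sec:equations}

We first turn both requirements into conditions on the rule, and then
look at the two smallest cases.

\subsection{Characterizing independence}

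For $\ba\in\RR^n$ and $1\leq j\leq n$, let
$$\psi_j(\ba)=\EE[a_{K_1}a_{K_2}\cdots a_{K_j}].$$
This is a form of degree $j$ in $\ba$. We call $\ba$ a {\em solution of
order $k$} if $\psi_1(\ba)=\cdots=\psi_k(\ba)=0$. Write
$\one=(1,\ldots,1)$.

\begin{prop}\label{prop:ind}
Let $\bp$ be a rule and let $\mu=\psi_1(\bp)=\PP(E_i=1)$. The following
are equivalent:
\begin{itemize}
\item[(i)] The effects are $k$-wise independent;
\item[(ii)] The effects are $k$-wise independent conditional on the state
of any one cause;
\item[(iii)] $\bp-\mu\one$ is a solution of order $k$.
\end{itemize}
\end{prop}

\begin{proof}
Reversing every cause leaves $(K_1,\ldots,K_n)$ unchanged. The joint
distribution of the effects is therefore the same given $C_l=0$ as given
$C_l=1$, so (i) and (ii) are equivalent. By (G2) and the symmetry among
the players, any non-empty set $S$ of players satisfies
$$\EE\prod_{i\in S}(E_i-\mu)=\psi_{|S|}(\bp-\mu\one).$$
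These expectations vanish for all $|S|\leq k$ exactly when
$\EE\prod_{i\in S}E_i=\mu^{|S|}$ for all $|S|\leq k$, which is (i).
\end{proof}

In particular, if $\ba$ is any solution of order $k$, then $x\ba+y\one$
lies in $\Ind_n^k$ whenever it lies in $[0,1]^n$. This can always be
arranged with $x\neq0$.

It is convenient to handle all the forms $\psi_j$ together. Conditioning
on the number $s$ of causes in state $1$ gives
\begin{equation}\label{eq:F}
F_\ba(t):=\EE\prod_{i=1}^n(1+a_{K_i}t)
=\frac1{2^n}\sum_{s=0}^n\binom ns(1+a_st)^s(1+a_{n-s}t)^{n-s}.
\end{equation}
A factor with exponent $0$ is read as $1$, so that $a_0$ never appears.
Put
$$H_\ba(t):=\frac{F_\ba(t)-1}{nt}
=\frac1n\sum_{j=1}^n\binom nj\psi_j(\ba)\,t^{j-1}.$$
Then $\ba$ is a solution of order $k$ if and only if $t^k$ divides
$H_\ba$. The derivative of the map $\ba\mapsto H_\ba$ in a direction
$\delta\in\RR^n$ is
\begin{equation}\label{eq:DH}
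DH_\ba(\delta)=\frac1{2^N}\sum_{s=1}^n\binom N{s-1}\delta_s\,
(1+a_st)^{s-1}(1+a_{n-s}t)^{n-s}.
\end{equation}
Indeed, the two factors in Eqn.~(\ref{eq:F}) make equal contributions to
the derivative of the sum (replace $s$ by $n-s$), and
$s\binom ns=n\binom N{s-1}$.

\subsection{Characterizing influence}

Changing $C_i$ replaces $K_i$ by $n+1-K_i$, while changing another cause
moves $K_i$ by one. This leads to the criterion
of~\cite[Proposition 3.1]{ST}:
\begin{equation}\label{eq:inf}
\bp\in\Inf_n\iff p_s\neq p_{n+1-s}\text{ for some }s.
\end{equation}
The next lemma shows that very few solutions fail this test. It was
obtained by direct calculation for $n=3$ in~\cite{ST}, and for
$4\leq n\leq7$ in~\cite{Mo}. Let $\be\in\RR^n$ be the alternating vector,
$e_s=(-1)^s$.

\begin{lem}\label{lem:palindrome}
Suppose that $\psi_2(\ba)=0$ and that $a_s=a_{n+1-s}$ for all $s$. Then
$\ba$ is a multiple of $\be$ (and so is zero if $n$ is even).
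\end{lem}

\begin{proof}
Let $m_i$ be the number of causes other than $C_i$ that are in state $1$.
Since $K_i$ is either $1+m_i$ or $n-m_i$, we have $a_{K_i}=a_{1+m_i}$.
This is a symmetric function of the signs $x_j=2C_j-1$, $j\neq i$. Hence
there are real numbers $g_0,\ldots,g_{n-1}$, the same for every $i$, with
$$a_{K_i}=\sum_{S\not\ni i}g_{|S|}\prod_{j\in S}x_j.$$
The products $\prod_{j\in S}x_j$ are orthonormal, so
$$0=\EE[a_{K_1}a_{K_2}]=\sum_{d=0}^{n-2}\binom{n-2}{d}g_d^2.$$
Only $g_{n-1}$ can be non-zero, and therefore
$a_{1+m}=(-1)^{n-1-m}g_{n-1}$ for $0\leq m\leq n-1$.
\end{proof}

\subsection{The cases $n=3$ and $n=4$}\label{sec:smalln}

For $n=3$, the factorization in~\cite[Section 3.1]{ST} shows that the
solutions of order $2$ form two lines, spanned by $\be$ and by
$(5,-1,-3)$. The second line gives the tequila rule, since
$$(1,\tfrac12,\tfrac13)=\tfrac7{12}\one+\tfrac1{12}(5,-1,-3).$$

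For $n=4$, take $\ba=(-7-u-3v,\ 1+v,\ 1,\ 1+u)$. From Eqn.~(\ref{eq:F})
we find that $\psi_1(\ba)=0$ and
$$8\psi_2(\ba)=u^2+3v^2-8,\qquad
8\psi_3(\ba)=u^3+3v^3+3(u^2+3v^2)-16.$$
So $\ba$ is a solution of order $3$ when
$$u^2+3v^2=8\quad\text{and}\quad u^3+3v^3=-8.$$
Along the quarter of the ellipse where $v\leq0\leq u$, the cubic runs
from $-8\sqrt{8/3}<-8$ to a positive value. Hence there is a solution
with $v<0<u$. It satisfies $a_1<a_2<a_3<a_4$, because
$a_2-a_1=8+u+4v>0$. Thus $\GST_4^3$ contains strictly monotone rules, one
of which is approximately $(1,\ 0.4494,\ 0.2010,\ 0)$.

\section{Two special points}\label{sec:points}

Our constructions start from two periodic vectors at which the
derivative~(\ref{eq:DH}) is easy to describe. Put $X=1+t$ and $Y=1-t$.
The polynomials $X^jY^{N-j}$, $0\leq j\leq N$, form a basis (the
Bernstein basis) of the space $\mathcal P$ of real polynomials of degree
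at most $N$. Each element of $\mathcal P$ can therefore be written
uniquely as
$$B\rho:=\frac1{2^N}\sum_{j=0}^N\binom Nj\rho_jX^jY^{N-j},
\qquad\rho=(\rho_0,\ldots,\rho_N).$$

\subsection{A point of period two}

For odd $n$, Steel and Taylor noted that alternating rules give pairwise
independence without influence~\cite[Section 4.1]{ST}. Under such a rule
each effect responds only to the parity of the other $n-1$ causes. The
first assertion below is thus a version of the classical parity example
of dependent variables, any $n-1$ of which are independent.

\begin{prop}\label{prop:two}
Let $n$ be odd. Then $\be$ is a solution of order $n-1$. Moreover, the
gradients of $\psi_1,\ldots,\psi_n$ at $\be$ are linearly independent.
\end{prop}

\begin{proof}
The terms $s$ and $n-s$ of Eqn.~(\ref{eq:F}) are equal, and exactly one
of these two indices is even. Hence
$$F_\be=\frac2{2^n}\sum_{s\text{ even}}\binom nsX^sY^{n-s}
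=\frac{(Y+X)^n+(Y-X)^n}{2^n}=1-t^n,$$
which proves the first assertion. At $\ba=\be$, the polynomial that
accompanies $\delta_s$ in Eqn.~(\ref{eq:DH}) is a positive multiple of
$X^jY^{N-j}$, where $j=s-1$ for even $s$ and $j=n-s$ for odd $s$. The
even values of $s$ supply each odd $j\in\{0,\ldots,N\}$ once, and the odd
values supply each even $j$ once. So $DH_\be:\RR^n\to\mathcal P$ is
invertible.
\end{proof}

\subsection{A point of period three}

Now let $n$ be arbitrary. All congruences are modulo $3$. Fix an integer
$h$ with $2h\equiv n$, and define $\bc\in\RR^n$ by
$$c_s=\begin{cases}0,& s\equiv h;\\ 1,& s\equiv h+1;\\
-1,& s\equiv h+2.\end{cases}$$
Note that $c_{n-s}=-c_s$. Let $U$ be the space of vectors
$\delta\in\RR^n$ with $\delta_s=0$ for all $s\equiv h$. For
$s\not\equiv h$, put $\iota(s)=s-1$ if $c_s=1$, and $\iota(s)=n-s$ if
$c_s=-1$.

\begin{prop}\label{prop:three}
The map $\iota$ is a bijection onto the set of $j\in\{0,\ldots,N\}$ with
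$j\not\equiv h+2$. For $\delta\in U$ we have $DH_\bc(\delta)=B\rho$,
where $\rho_{\iota(s)}=\delta_s$, and $\rho_j=0$ for $j\equiv h+2$.
\end{prop}

\begin{proof}
Both $s\mapsto s-1$ and $s\mapsto n-s$ are bijections from
$\{1,\ldots,n\}$ to $\{0,\ldots,N\}$. The first takes the class of $h+1$
onto the class of $h$, and the second takes the class of $h+2$ onto the
class of $h+1$. In either case $j=\iota(s)$ satisfies
\begin{equation}\label{eq:iota}
\binom N{s-1}=\binom Nj,\qquad
(1+c_st)^{s-1}(1+c_{n-s}t)^{n-s}=X^jY^{N-j}.
\end{equation}
Now apply Eqn.~(\ref{eq:DH}).
\end{proof}

\section{An odd number of players}\label{sec:odd}

We use the following standard consequence of B\'ezout's Theorem. It does
not assume that the set of common zeros is finite.

\begin{lem}\label{lem:bezout}
Let $f_1,\ldots,f_{n-1}$ be real forms in $n$ variables, whose degrees
are positive and have an even product. Suppose that they vanish at a
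non-zero $\mathbf v\in\RR^n$, and that their gradients at $\mathbf v$ are
linearly independent. Then they have a real common zero that is not a
multiple of $\mathbf v$.
\end{lem}

\begin{proof}
By Euler's identity the gradients are orthogonal to $\mathbf v$. So, in
an affine chart of real projective space around $[\mathbf v]$, the system
has an invertible Jacobian matrix at $[\mathbf v]$. By the Implicit
Function Theorem, $[\mathbf v]$ has an open neighbourhood $W$ in which
every sufficiently close real system of the same degrees has exactly one
zero.

Suppose that the given system has no real zero outside $W$. The
complement of $W$ is compact, so all sufficiently close real systems have
exactly one real projective zero. On the other hand, B\'ezout's Theorem
says that for all systems outside a proper algebraic subset of the space
of coefficients, the number of distinct complex projective zeros is the
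product of the degrees. Such systems are dense among the real ones. Their
non-real zeros form conjugate pairs, so they have an even number of real
zeros. This is a contradiction.
\end{proof}

\begin{thm}\label{thm:odd}
For every odd $n\geq3$ there is a rule with influence under which any
$n-1$ of the effects are mutually independent, both unconditionally and
given the state of any one cause. That is, $\kappa(n)\geq n-1$.
\end{thm}

\begin{proof}
The degrees of $\psi_1,\ldots,\psi_{n-1}$ have product $(n-1)!$, which is
even. By Proposition~\ref{prop:two}, Lemma~\ref{lem:bezout} applies to
these forms with $\mathbf v=\be$. It yields a real solution $\ba$ of
order $n-1$ that is not a multiple of $\be$. Since $n-1\geq2$,
Lemma~\ref{lem:palindrome} shows that $a_s\neq a_{n+1-s}$ for some $s$.
For small $x>0$, the vector $\frac12\one+x\ba$ is a rule. It has
influence by~(\ref{eq:inf}), and the required independence by
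Proposition~\ref{prop:ind}.
\end{proof}

The point $\be$ also shows that the dependence can be made to appear
first at any chosen order between $3$ and $n-1$.

\begin{prop}
If $n$ is odd and $2\leq k\leq n-2$, then
$\GST_n^k\setminus\GST_n^{k+1}$ contains a smooth manifold of dimension
$n-k+1$.
\end{prop}

\begin{proof}
By Proposition~\ref{prop:two}, $\psi_1,\ldots,\psi_n$ are local
coordinates near $\be$. The points $\ba$ near $\be$ with
$\psi_1=\cdots=\psi_k=0$ and $\psi_{k+1}\neq0$ therefore form a non-empty
manifold of dimension $n-k$. None of them is a multiple of $\be$, as
$\psi_{k+1}(\be)=0$. By Lemma~\ref{lem:palindrome}, the rules
$\frac14\ba+y\one$ with $y$ near $\frac12$ have influence, and they form
the required manifold.
\end{proof}

\section{An arbitrary number of players}\label{sec:all}

When $n$ is even, $\be$ is not a solution of order $2$, and the argument
above has no starting point. We use the vector $\bc$ in its place. It is
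only an approximate solution, but the error is small enough to be
corrected. In this section $n$ is large, and
$$k=\lfloor n/2-\sqrt n\rfloor,\qquad
\epsilon=3\sqrt n\,\exp(-n^{1/4}/4).$$
The analytic input is the following lemma, whose proof is in the
Appendix.

\begin{lem}\label{lem:approx}
For $0\leq\theta\leq\pi/3$ and $\alpha\in\RR$, there is a real polynomial
$P$ of degree at most $N-k$ such that
$|\cos(\theta j+\alpha)-P(j)|\leq\epsilon$ for $j=0,\ldots,N$.
\end{lem}

\subsection{Measuring the error}

Give $\mathcal P$ the norm $\|B\rho\|=\|\rho\|_\infty$. Let $\|G\|_*$ be
the distance, in this norm, from $G$ to the subspace of polynomials
divisible by $t^k$. Then $\|\cdot\|_*$ is a seminorm, and $\ba$ is a
solution of order $k$ exactly when $\|H_\ba\|_*=0$.

We may regard the elements of $\mathcal P$ as forms of degree $N$ in $X$
and $Y$. For two forms, write $G\preceq G'$ if the absolute value of each
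coefficient of $G$ is at most the matching coefficient of $G'$. Then
\begin{equation}\label{eq:major}
\|G\|\leq M\iff G\preceq M\,2^{-N}(X+Y)^N.
\end{equation}

\begin{lem}\label{lem:high}
If $\rho_j=\cos(\vartheta j+\alpha)$ with
$2\pi/3\leq\vartheta\leq\pi$, then $\|B\rho\|_*\leq\epsilon$.
\end{lem}

\begin{proof}
By the Binomial Theorem, $B$ sends the sequence $(-1)^j\binom jm$ to
$$2^{-N}\binom Nm(-X)^m(Y-X)^{N-m},$$
which is divisible by $t^{N-m}$. Hence $B$ sends $(-1)^jP(j)$ to a
multiple of $t^k$ whenever $\deg P\leq N-k$. Since
$\rho_j=(-1)^j\cos((\pi-\vartheta)j-\alpha)$, the result follows from
Lemma~\ref{lem:approx}.
\end{proof}

The next proposition says that $\bc$ is nearly a solution, that its
errors can nearly be removed to first order, and that the derivative
changes slowly.

\begin{prop}\label{prop:estimates}
\mbox{ }
\begin{itemize}
\item[(i)] $\|H_\bc\|_*\leq2\epsilon$.
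\item[(ii)] For each $G\in\mathcal P$ there is $\delta\in U$ with
$$\|\delta\|_\infty\leq n\|G\|_*\quad\text{and}\quad
\|G+DH_\bc(\delta)\|_*\leq n\epsilon\|G\|_*.$$
\item[(iii)] If $\|\ba-\bc\|_\infty\leq\eta$ and $\delta\in U$, then
$$\|DH_\ba(\delta)-DH_\bc(\delta)\|
\leq\big((1+\eta)^N-1\big)\|\delta\|_\infty.$$
\end{itemize}
\end{prop}

\begin{proof}
(i) Let $G=DH_\bc(\bc)$. By Proposition~\ref{prop:three}, $G=B\rho$ where
$\rho_j$ is $1,-1,0$ for $j\equiv h,h+1,h+2$ respectively. That is,
$$\rho_j=\frac2{\sqrt3}\sin\frac{2\pi(j-h+1)}3,$$
and so $\|G\|_*\leq2\epsilon$ by Lemma~\ref{lem:high}. Since
$H_{\mathbf 0}=0$, Eqn.~(\ref{eq:DH}) gives
$$H_\bc(t)=\int_0^1DH_{u\bc}(\bc)\,du=\int_0^1G(ut)\,du.$$
For $0\leq u\leq1$, replacing $t$ by $ut$ amounts to the substitution
$$X\mapsto\tfrac{1+u}2X+\tfrac{1-u}2Y,\qquad
Y\mapsto\tfrac{1-u}2X+\tfrac{1+u}2Y.$$
This has non-negative coefficients and fixes $X+Y$, so
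by~(\ref{eq:major}) it does not increase $\|\cdot\|$. It also preserves
divisibility by $t^k$, so it does not increase $\|\cdot\|_*$. Part (i)
follows.

(ii) Choose $\rho$ with $\|\rho\|_\infty=\|G\|_*$ and
$\|G-B\rho\|_*=0$. For each $i\in\{0,\ldots,N\}$ with $i\equiv h+2$,
define a sequence $\sigma^{(i)}$ by
$$\sigma^{(i)}_j=\frac3\pi\int_{2\pi/3}^{\pi}
\cos(\vartheta(j-i))\,d\vartheta.$$
Then $\sigma^{(i)}_i=1$, and $\sigma^{(i)}_j=0$ when $j-i$ is a non-zero
multiple of $3$. Also $\|\sigma^{(i)}\|_\infty\leq1$, and
$\|B\sigma^{(i)}\|_*\leq\epsilon$ by Lemma~\ref{lem:high}. There are at
most $n-1$ such indices $i$. So the sequence
$$\rho'=\rho-\sum_{i\equiv h+2}\rho_i\,\sigma^{(i)}$$
vanishes at every $j\equiv h+2$, and satisfies
$\|\rho'\|_\infty\leq n\|G\|_*$ and
$\|G-B\rho'\|_*\leq n\epsilon\|G\|_*$. By Proposition~\ref{prop:three} we
may take $\delta_s=-\rho'_{\iota(s)}$ for $s\not\equiv h$.

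(iii) Put $Z=\frac\eta2(X+Y)$. Since $t=(X-Y)/2$, each factor $1+a_st$
differs from $1+c_st$ by a linear form that is $\preceq Z$. Let
$s\not\equiv h$ and $j=\iota(s)$. Expanding the product and using
Eqn.~(\ref{eq:iota}), we obtain
\begin{multline*}
(1+a_st)^{s-1}(1+a_{n-s}t)^{n-s}-X^jY^{N-j}\\
\preceq(X+Z)^j(Y+Z)^{N-j}-X^jY^{N-j}.
\end{multline*}
Multiply by $2^{-N}\binom Nj\delta_s$ and sum over $s$. Each $j$ occurs
at most once, so
$$DH_\ba(\delta)-DH_\bc(\delta)\preceq
\|\delta\|_\infty\,2^{-N}\big((X+Y+2Z)^N-(X+Y)^N\big).$$
As $X+Y+2Z=(1+\eta)(X+Y)$, the claim follows from~(\ref{eq:major}).
\end{proof}

\subsection{Correcting the error}

We now apply an iteration of the kind used in Graves'
theorem~\cite{Gr}.

\begin{thm}\label{thm:all}
For all sufficiently large $n$ we have
$\kappa(n)\geq k=\lfloor n/2-\sqrt n\rfloor$. More precisely, $\GST_n^k$
contains a rule $\bp$ with
$$\big\|\bp-\tfrac12(\one+\bc)\big\|_\infty
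\leq12\,n^{3/2}\exp(-n^{1/4}/4).$$
\end{thm}

\begin{proof}
Put $\eta=4n\epsilon$, which is the right-hand side above. Let $n$ be so
large that
\begin{equation}\label{eq:large}
\eta<\tfrac12\quad\text{and}\quad
n\epsilon+n\big((1+\eta)^N-1\big)\leq\tfrac12.
\end{equation}
We construct vectors $\ba^0=\bc,\ba^1,\ba^2,\ldots$ with
$$\|H_{\ba^m}\|_*\leq2^{1-m}\epsilon\quad\text{and}\quad
\|\ba^m-\bc\|_\infty\leq(1-2^{-m})\eta.$$
For $m=0$ this is Proposition~\ref{prop:estimates}(i). Given $\ba^m$,
apply part (ii) with $G=H_{\ba^m}$ and set $\ba^{m+1}=\ba^m+\delta$. Then
$\|\delta\|_\infty\leq2^{-m-1}\eta$, which gives the second inequality
for $m+1$. For the first, write
$$H_{\ba^{m+1}}=\big(H_{\ba^m}+DH_\bc(\delta)\big)
+\int_0^1\big(DH_{\ba^m+u\delta}(\delta)-DH_\bc(\delta)\big)\,du.$$
The segment from $\ba^m$ to $\ba^{m+1}$ stays within $\eta$ of $\bc$. So
parts (ii) and (iii), together with~(\ref{eq:large}), give
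$\|H_{\ba^{m+1}}\|_*\leq\frac12\|H_{\ba^m}\|_*$.

The steps are summable, so $\ba^m$ converges to a vector $\ba$ with
$\|H_\ba\|_*=0$ and $\|\ba-\bc\|_\infty\leq\eta$. Hence
$$\bp=\frac12\one+\frac1{2(1+\eta)}\,\ba$$
is a rule in $\Ind_n^k$, and it lies within $\eta$ of
$\frac12(\one+\bc)$. Finally, if $s\equiv h$ then $c_s=0$ and
$c_{n+1-s}=1$. Since $\eta<\frac12$, we have $a_s\neq a_{n+1-s}$, and so
$\bp$ has influence.
\end{proof}

The influence in this game is strong. The rule is close to the repeating
pattern $\frac12,1,0$. Whatever the other causes are, changing $C_j$
therefore moves the probability of each effect $E_i$, $i\neq j$, by at
least $\frac12-o(1)$. The same holds for $i=j$ unless $K_i\equiv h+2$.

\section{Mutual independence}\label{sec:mutual}

Let $\ba=\bp-\psi_1(\bp)\one$. All $n$ effects are independent exactly
when $F_\ba=1$. Replacing $t$ by $1/t$ in Eqn.~(\ref{eq:F}) and combining
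equal terms, we can write this as
\begin{equation}\label{eq:mutual}
\sum_{0\leq s\leq n/2}w_sT_s=t^n,\qquad
T_s=(t+a_s)^s(t+a_{n-s})^{n-s}.
\end{equation}
Here $w_s=2^{1-n}\binom ns$ for $s<n/2$, and
$w_{n/2}=2^{-n}\binom n{n/2}$ when $n$ is even. We will use only the fact
that these weights are positive.

\subsection{Monotone rules}

The tequila rule is monotone, as are the geometric rules
of~\cite[Section 4.2]{ST}. For a monotone rule, the intervals with
endpoints $a_s$ and $a_{n-s}$ are nested, and this lets us count sign
changes one term at a time. The argument is modelled on the way Kalai,
Moitra and Valiant~\cite{KMV} bound the number of zeros of a linear
combination of Gaussian densities, by adding the components in order of
their variances.

Let $I=[\beta,\alpha]$ with $\beta<\alpha$. A real polynomial $R$ of
degree at most $n$ has a unique expansion
$$R=\sum_{j=0}^nr_j(t+\alpha)^j(t+\beta)^{n-j}.$$
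Let $V(R;I)$ be the number of sign changes in $r_0,\ldots,r_n$, with
zeros deleted. If $I$ is a single point $\xi$, we define $V(R;I)$ only
for multiples of $(t+\xi)^n$, and set it equal to $0$.

\begin{lem}\label{lem:signs}
\mbox{ }
\begin{itemize}
\item[(i)] If $I\subseteq I'$, then $V(R;I')\leq V(R;I)$.
\item[(ii)] Adding a multiple of $(t+\alpha)^j(t+\beta)^{n-j}$ to $R$
raises $V(R;I)$ by at most $2$, and by at most $1$ if $j=0$ or $j=n$.
\item[(iii)] If $R\neq0$ is divisible by $(t+\gamma)^m$ for some real
$\gamma\notin I$, then $V(R;I)\geq m$.
\end{itemize}
\end{lem}

\begin{proof}
If $I=\{\xi\}$, then (ii) and (iii) are trivial, and (i) holds because
$(t+\xi)^n$ has non-negative coefficients for any interval containing
$\xi$. So let $\beta<\alpha$, and put $g(z)=\sum r_jz^j$.

For (i) we may move one endpoint at a time, say $\alpha$ to
$\alpha'>\alpha$. Then
$t+\alpha=\lambda(t+\alpha')+(1-\lambda)(t+\beta)$ with $0<\lambda<1$, so
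$g(z)$ is replaced by $g(\lambda z+1-\lambda)$. Scaling the variable by
$\lambda$ preserves signs. By Horner's scheme, shifting it by
$1-\lambda$ is a succession of steps, each of which adds a positive
multiple of one coefficient to a neighbouring one. No such step increases
the number of sign changes.

Part (ii) holds because only $r_j$ is altered. Part (iii) is Descartes'
Rule of Signs, since $g$ has a zero of order at least $m$ at the positive
number $(\alpha-\gamma)/(\beta-\gamma)$.
\end{proof}

\begin{thm}\label{thm:monotone}
If the sequence $p_1,\ldots,p_n$ is monotone and not constant, then the
$n$ effects are not mutually independent.
\end{thm}

\begin{proof}
Suppose that Eqn.~(\ref{eq:mutual}) holds. Since $-\ba$ is also a
solution of order $n$, we may assume that $a_1\geq\cdots\geq a_n$. As
$\psi_1(\ba)=0$ and $\ba\neq\mathbf 0$, we have $a_n<0$. Let $\ell$ be
the largest integer with $0\leq\ell\leq n/2$ and $a_{n-\ell}=a_n$, and
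put
\begin{equation}\label{eq:R}
R=\sum_{0\leq s\leq\ell}w_sT_s=t^n-\sum_{\ell<s\leq n/2}w_sT_s.
\end{equation}
The first expression shows that $R$ is non-zero and divisible by
$(t+a_n)^{n-\ell}$. In particular $R\neq t^n$, so the second sum is not
empty.

The intervals $I_s=[a_{n-s},a_s]$, $\ell<s\leq n/2$, are nested. Let
$I^*$ be the smallest interval that contains all of them and also $0$.
Then $a_n\notin I^*$, and Lemma~\ref{lem:signs}(iii) gives
\begin{equation}\label{eq:lower}
V(R;I^*)\geq n-\ell.
\end{equation}

Now let a closed interval $I$ grow continuously, starting from a single
point of the smallest $I_s$, passing through each $I_s$, and ending at
$I^*$. As it grows, we assemble the second expression in
Eqn.~(\ref{eq:R}). We add $-w_sT_s$ at a moment when $I=I_s$. We add
$t^n$ at the first moment when $0\in I$, at which time $0$ is an endpoint
of $I$.

Consider the value of $V$ for the current sum and the current interval.
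By Lemma~\ref{lem:signs}(i), it does not increase between additions. By
part (ii), it rises by at most $1$ when $t^n$ is added, by at most $1$
for $T_{n/2}$ (if $n$ is even), and by at most $2$ for each other term.
For either parity of $n$, these allowances total $n-2\ell$. The first
term to be added creates no sign change, so at least one unit is unused.
Thus $V(R;I^*)\leq n-2\ell-1$, which contradicts~(\ref{eq:lower}).
\end{proof}

\subsection{At most six players}

\begin{prop}\label{prop:small}
For $3\leq n\leq6$, only constant rules make all $n$ effects independent.
\end{prop}

\begin{proof}
Suppose that Eqn.~(\ref{eq:mutual}) holds. Give $T_s$ the {\em centre}
$a_{n-s}$, and give it {\em length} $s+1$ if $s\geq1$ and
$a_s\neq a_{n-s}$, and length $1$ otherwise. Give $t^n$ centre $0$ and
length $1$. A term with centre $\gamma$ and length $m$ lies in the span
of the polynomials $(t+\gamma)^{n-j}$, $0\leq j<m$. Group the terms by
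their centres, and let the length of a group be the largest length of its
members.

Assume first that the lengths of the groups sum to at most $n+1$. The
spanning polynomials are then linearly independent. (They are multiples
of derivatives of $(t+\gamma)^n$ with respect to $\gamma$, so this is the
solvability of Hermite interpolation.) Hence Eqn.~(\ref{eq:mutual}) holds
for each group separately. Every $T_s$ is monic and every $w_s$ is
positive, so no centre other than $0$ can occur. If some $a_s$ were
non-zero, the largest such $s$ would now give the left-hand side a
non-zero coefficient of $t^{n-s}$. So $\ba=\mathbf0$.

The lengths of all the terms sum to at most $4,5,7,8$ for $n=3,4,5,6$.
The only case left is therefore that $n$ is $5$ or $6$, the centres are
distinct, and $T_1$ and $T_2$ have lengths $2$ and $3$. Homogenize
Eqn.~(\ref{eq:mutual}) by writing $t+\gamma u$ for $t+\gamma$. The
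operator $(\partial_u-\gamma\partial_t)^m$ annihilates a term with centre
$\gamma$ and length $m$. The product $\mathcal D$ of these operators over
all terms other than $T_2$ has order $n-1$, and by Eqn.~(\ref{eq:mutual})
it annihilates $T_2$ as well.

Use the coordinates $L=t+a_2u$ and $M=t+a_{n-2}u$. Up to a non-zero
constant, $\mathcal D=\prod_{i=1}^{n-1}(\partial_M+\xi_i\partial_L)$,
where $\xi_i=(a_2-\gamma_i)/(a_{n-2}-\gamma_i)$ and $\gamma_i$ is the
centre belonging to the $i$th factor. Applying this product to
$T_2=L^2M^{n-2}$ gives
$$2(n-2)!\,\Big(L\sum_i\xi_i+M\sum_{i<j}\xi_i\xi_j\Big)=0.$$
It follows that $\sum\xi_i^2=0$. So every $\gamma_i$ equals $a_2$, which
is impossible because the centres are distinct.
\end{proof}

\begin{cor}
$\kappa(n)=n-1$ for $n=3,4,5$.
\end{cor}

\begin{proof}
The lower bounds come from Theorem~\ref{thm:odd} and
Section~\ref{sec:smalln}. The upper bounds come from
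Proposition~\ref{prop:small}, since constant rules lack influence.
\end{proof}

\section{Concluding comments}

Two questions stand between our results and the formula $\kappa(n)=n-1$
for all $n$. The first is whether $\GST_n^{n-1}$ is non-empty for even
$n\geq6$. By Lemma~\ref{lem:palindrome}, any non-zero real solution of
order $n-1$ would suffice. The examples for $n=3$ and $n=4$ suggest
looking among monotone rules, where order $n-1$ would be optimal by
Theorem~\ref{thm:monotone}.

The second is whether a non-monotone rule can make all $n$ effects
independent when $n\geq7$. This asks for a non-zero solution of $n$
homogeneous equations in $n$ unknowns. We expect that there is none, but
we have not proved it. Any proof must use the fact that the two actions
are treated alike. For if $E_i=C_i$, except that every effect is reversed
when all the causes agree, then the players are symmetric, every cause
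influences every effect, and the effects are mutually independent.

\section{Appendix}

Here we prove Lemma~\ref{lem:approx}. By duality, it amounts to saying
that a bounded polynomial with a zero of high order is very small on an
arc around that zero. This phenomenon, and the size of the arc, are known
from the theory of incomplete polynomials begun by Lorentz (see
\cite{Lo,SV}). We give a direct argument for the quantitative form that
we need.

Put $d=n-k$, so that $d\geq n/2+\sqrt n$, and let $n\geq4$ be large
enough that $k\geq1$. Consider the maximum norm on sequences indexed by
$0,\ldots,N$. By duality, the distance from $\cos(\theta j+\alpha)$ to
the polynomials of degree less than $d$ equals
$\sum_j\nu_j\cos(\theta j+\alpha)$ for some real sequence $\nu$ that is
orthogonal to those polynomials and has $\sum_j|\nu_j|\leq1$. The
polynomial $Q(z)=\sum_j\nu_jz^j$ is then divisible by $(1-z)^d$, and
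$|Q|\leq1$ on the unit circle. It suffices to show that
$|Q(e^{i\theta})|\leq\epsilon$ for $0<\theta\leq\pi/3$.

Let $\lambda=2d$ and $f(\phi)=|Q(e^{2i\phi})|^2$. Then $0\leq f\leq1$,
and $f$ is $\sin^\lambda\phi$ times a polynomial in $\cos\phi$ of degree
at most $2N-\lambda$. Hence $f$ is a linear combination of the functions
$$u_m(\phi)=b_m\sin^\lambda\phi\;P_m^{(\lambda)}(\cos\phi),\qquad
0\leq m\leq2N-\lambda,$$
where $P_m^{(\lambda)}$ is the ultraspherical (Gegenbauer) polynomial of
degree $m$, and $b_m>0$ is chosen so that $\int_0^\pi u_m^2=1$. We use
three facts from~\cite[Section 4.7]{Sz}: the $u_m$ are orthogonal on
$(0,\pi)$, we have $P_m^{(\lambda)}(1)>0$, and
\begin{equation}\label{eq:ode}
u_m''=\bigg(\frac{\lambda(\lambda-1)}{\sin^2\phi}-(m+\lambda)^2\bigg)u_m.
\end{equation}

Put $\tau=1/(2\sqrt n)$ and $\gamma=2n^{3/4}$. Since
$\lambda\geq n+2\sqrt n$, we have
$\lambda(\lambda-1)\geq n^2(1+4/\sqrt n)$. For $0<\phi\leq\pi/6+\tau$ we
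have $\sin^2\phi\leq\frac14+\tau=\frac14(1+2/\sqrt n)$. Also
$m+\lambda\leq2n$. So on this interval the coefficient in
Eqn.~(\ref{eq:ode}) is at least
$$4n^2\bigg(\frac{1+4/\sqrt n}{1+2/\sqrt n}-1\bigg)
\geq4n^{3/2}=\gamma^2.$$
Both $u_m$ and $u_m'$ are positive just to the right of $0$. By
Eqn.~(\ref{eq:ode}) they remain positive on the whole interval, and there
$u_m''\geq\gamma^2u_m$. Comparison with the equation $y''=\gamma^2y$
gives
$$u_m(\phi+x)\geq u_m(\phi)\cosh(\gamma x)\qquad
(0<\phi\leq\pi/6,\ 0\leq x\leq\tau).$$
Squaring and integrating over $\tau/2\leq x\leq\tau$, we obtain
$1\geq\frac\tau8e^{\gamma\tau}u_m(\phi)^2$. That is,
$$u_m(\phi)^2\leq16\sqrt n\,\exp(-n^{1/4}).$$

There are at most $n$ values of $m$, and the squares of the coefficients
of $f$ sum to $\int_0^\pi f^2\leq\pi$. Taking $\phi=\theta/2$, the
Cauchy--Schwarz inequality gives
$$|Q(e^{i\theta})|^4=f(\phi)^2\leq16\pi\,n^{3/2}\exp(-n^{1/4})
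\leq\epsilon^4,$$
as required. \qed

\end{document}
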